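# Graph-Informed Adversarial Training: The Law Learned by an Unconstrained Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which joint law a graph-informed GAN (GiGAN) learns when its generator is not required to factorize. Family-level discriminators see only local marginals, so the choice falls to the training dynamics. We answer the question for linear-Gaussian Bayesian networks, the Lipschitz-regularized KL divergence, and linear generators of depth $N$ trained by gradient flow from white noise. On any DAG with weak dependence, training fits every family exactly but learns, to leading order, only the fraction $1-1/(2N)$ of each covariance at distance two. On polytrees the fraction is explicit at every distance $k$, and equals $1/k!$ for $N=1$. For decomposable families and large Lipschitz bounds, the limit is wrong for almost every target unless the localization is trivial. For stationary autoregressions we find the limit exactly. A correlation length $\xi$ is learned as order $\xi^{1/2}$ for $N\le2$, $(\xi\log\xi)^{1/2}$ for $N=3$, and $\xi^{(N-1)/(N+1)}$ for $N\ge4$.

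**Keywords:** generative adversarial networks, Bayesian networks, $(f,\Gamma)$-divergences, implicit bias, deep linear networks, covariance completion

## 1 Introduction

A generative adversarial network (GAN) fits a generator to a target by minimizing a discrepancy that is estimated by a discriminator. Interpolative divergences (Dupuis and Mao, 2022; Birrell et al., 2022) are a useful choice of discrepancy, since they combine an $f$-divergence with a Lipschitz constraint on the discriminator.

Suppose that the target $Q$ is a Bayesian network on a known directed acyclic graph (DAG) $G$, with families $F_i=\{i\}\cup\mathrm{Pa}(i)$. Birmpa and Hall (2026) propose the GiGAN, which uses one discriminator per family and minimizes the surrogate
$$
\frac1n\sum_{i=1}^n\mathfrak D_f^\Gamma(Q_{F_i}\|P_{F_i}).
$$
A distinctive feature of their proposal is that the model $P$ need not factorize over $G$. Their linear-Gaussian experiment, for instance, trains a full-covariance Gaussian generator.

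Their infimal subadditivity theorem compares the minimum of the surrogate with the minimum of the global divergence. It does not compare the minimizers. Every law with the correct family marginals minimizes the surrogate, and only one of these laws is $Q$. We therefore ask: **which of them does training select?**

There is reason to hope for $Q$. Training starts from independent noise and responds only to local constraints, and $Q$ is the law of maximal entropy under those constraints. We show that gradient flow selects a different law, and that the depth $N$ of the generator governs the error. The answer is encoded by the functions
$$
h_1(b)=e^b,\qquad h_N(b)=\Big(1-\frac{N-1}{N}\,b\Big)^{-N/(N-1)}\quad(N\ge2),
$$
whose Taylor coefficients are
$$
c_{N,k}=\prod_{j=1}^k\Big(1-\frac{j-1}{jN}\Big).\tag{1}
$$
Under weak dependence, $c_{N,2}=1-1/(2N)$ is the fraction of the covariance learned at distance two on any DAG. On polytrees, $c_{N,k}$ is the fraction learned at distance $k$. For stationary time series with dependence of any strength, the learned spectral density is $h_N$ of a trigonometric polynomial. The target corresponds to $h_\infty(b)=1/(1-b)$. In this sense, depth is a partial substitute for a factorized generator.

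Section 2 discusses earlier work. Section 3 sets out the training problem, and Section 4 introduces the operators used to analyze it. Our results for finite DAGs, Theorems 5.1 and 5.3, are in Section 5. Section 6 solves the stationary case (Theorem 6.1), and Section 7 discusses implications and limitations.

## 2 Related work

Three strands of work bear on our question. The first bounds a global discrepancy by local ones. Daskalakis and Pan (2017) and Ding et al. (2021) prove subadditivity of classical divergences when both laws factorize. Bartl and Eckstein (2025) obtain Wasserstein rates for estimators that factorize by construction. Birmpa and Hall (2026) drop the factorization of the model. None of these works identifies the limit of training.

The second strand is implicit bias in matrix factorization. Gunasekar et al. (2017) and Arora et al. (2019) integrate the gradient flow for commuting measurements and study its limit for vanishing initialization, assuming convergence. The closed form in Section 6 is an instance of their integration. We also use the conservation law of Arora et al. (2018). Cohen et al. (2023) study matrix completion at infinite depth, and Gunasekar et al. (2018) and Kerekes et al. (2021) study the bias of mirror and natural gradient descent. Our setting differs in three ways. The constraints of a finite DAG do not commute, our loss is defined by an infinite-dimensional maximization, and we prove convergence.

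The third strand is covariance completion. The maximum-entropy completion is the one with a sparse inverse (Dempster, 1972). Spectral densities of the form $h_1(B)$, with $B$ a trigonometric polynomial, are the exponential models of Bloomfield (1973). Zorzi (2014) obtains negative integer powers of trigonometric polynomials by minimizing beta divergences, and our function $\Psi$ in Section 6 is the analogue of his dual functional. In that literature the completion is a modeling choice. Here it is imposed by the architecture.

## 3 Variational learning with linear generators

This section defines the training dynamics and records the properties of the local divergence that we need.

### 3.1 Training via the local surrogate

The target is a centered linear-Gaussian network $Q=\mathcal N(0,C)$ on $V=\{1,\dots,n\}$:
$$
X_i=\sum_{j\in\mathrm{Pa}(i)}\phi_{ji}X_j+\sigma_i\varepsilon_i,
$$
with $\sigma_i>0$ and independent standard normal $\varepsilon_i$. For $L\in(0,\infty)$, the interpolative divergence is
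$$
\mathfrak D^L(Q\|P)=\sup_{\gamma\in\mathrm{Lip}_b^L}\{E_Q\gamma-\log E_Pe^\gamma\}
=\min_R\{L\,\mathcal W(Q,R)+\mathrm{KL}(R\|P)\}.\tag{2}
$$
Here $\mathrm{Lip}_b^L$ is the class of bounded $L$-Lipschitz functions and $\mathcal W$ is the 1-Wasserstein distance, both for the $\ell^1$ metric. The second equality, including attainment, is proved by Dupuis and Mao (2022) and Birrell et al. (2022). We set $\mathfrak D^\infty=\mathrm{KL}$.

The generator maps $z\sim\mathcal N(0,I)$ to $Wz$, where $W=W_N\cdots W_1$ and the layers are unrestricted $n\times n$ matrices. Its law is $P=\mathcal N(0,\Sigma)$ with $\Sigma=WW^\top$. The case $N=1$ is the full-covariance Gaussian generator. Write
$$
\ell_L(C,\Sigma)=\mathfrak D^L\big(\mathcal N(0,C)\|\mathcal N(0,\Sigma)\big),\qquad
\mathcal L_L(\Sigma)=\sum_i\ell_L(C_{F_i},\Sigma_{F_i}),
$$
where $\Sigma_F$ denotes a principal block. With $S=-2\nabla\mathcal L_L(\Sigma)$, gradient flow on the surrogate is, after a constant rescaling of time,
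$$
\dot W_j=\frac1{2N}(W_N\cdots W_{j+1})^\top\,S\,W\,(W_{j-1}\cdots W_1)^\top,\qquad W_j(0)=I.\tag{3}
$$

### 3.2 Interpolative divergences between Gaussians

The logarithm of a Gaussian likelihood ratio is quadratic, so it is not an admissible discriminator for finite $L$. The next lemma takes the place of a formula for $\ell_L$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm. Gradients are taken in $\Sigma$.

**Lemma 3.1.** *Let $L\in(0,\infty]$, and let $C,\Sigma$ be positive definite matrices of a fixed size.*

*(a) The gradient $\nabla\ell_L(C,\Sigma)$ exists and is locally Lipschitz in $\Sigma$.*

*(b) For each compact set of positive definite matrices there is a constant $c$, independent of $L$, such that for $C,\Sigma$ in that set,*
$$
\big|2\nabla\ell_L(C,\Sigma)+\Sigma^{-1}(C-\Sigma)\Sigma^{-1}\big|\le cL^{-2}|C-\Sigma|^2 .
$$

*(c) If $\Sigma\ne C$, then $\langle\nabla\ell_L(C,\Sigma),\Sigma-C\rangle>0$.*

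*(d) For fixed $C$, $\ell_L(C,\Sigma)\to\infty$ as $\operatorname{tr}\Sigma\to\infty$.*

The proof is in Appendix A. By (a), equation (3) has a unique maximal solution with positive definite family blocks.

## 4 Moral graph operators

We now describe how local updates spread through the graph. In the *moral graph* of $G$, two distinct vertices are adjacent if they lie in a common family. Distances and the maximal degree $\Delta$ always refer to this graph.

Let $m_{uv}$ be the number of families containing both $u$ and $v$. Let $\mathcal S$ be the space of symmetric matrices that vanish wherever $m_{uv}=0$, and let $\Pi$ be the entrywise projection onto $\mathcal S$. Then $S$ and $C^{-1}$ belong to $\mathcal S$, and the surrogate vanishes exactly when $\Pi\Sigma=\Pi C$.

Let $\|A\|$ be the largest absolute row or column sum of $A$. This norm is submultiplicative, dominates the operator norm, and is not increased by $\Pi$.

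For a scalar input $S(t)$, put $B(t)=\int_0^tS$. Since $h_N'=h_N^{2-1/N}$, equation (3) is solved by
$$
W_j=h_N(B)^{1/(2N)},\qquad\Sigma=h_N(B).\tag{4}
$$
The next lemma shows what remains of this formula without commutativity.

**Lemma 4.1.** *Drive (3) by any continuous path $S(t)$ of symmetric matrices. Put $B=\int_0^tS$ and $b=\int_0^t\|S\|$. While $b<1$, we have $\Sigma=I+\sum_{k\ge1}T_k[S]$, where*
$$
T_k[S]=\int_{[0,t]^k}w_k(t_1,\dots,t_k)\,S(t_1)\cdots S(t_k)\,dt_1\cdots dt_k\tag{5}
$$
*and $w_k\ge0$ depends only on $N$ and the order of the times. Moreover:*

*(a) $T_1[S]=B$ and $T_2[S]=c_{N,2}B^2$.*

*(b) If all $S(t)$ are multiples of one matrix, then $T_k[S]=c_{N,k}B^k$ for every $k$.*

*(c) With $\delta=\int_0^t\|S'-S\|$,*
$$
\|T_k[S]\|\le b^k,\qquad
\Big\|\frac{d}{dt}T_k[S]\Big\|\le kb^{k-1}\|S\|,\qquad
\|T_k[S']-T_k[S]\|\le(b+\delta)^k-b^k .
$$

*Proof.* Solve (3) recursively by degree in $S$. Multiplication, transposition and integration preserve expressions of the form (5) with nonnegative weights. The weights do not depend on the size of the matrices, so (b) follows from the scalar solution (4).

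Replacing $S$ by the scalar path $\|S\|$ majorizes every term in the expansions of $W_j$ and $\Sigma$. The scalar series converge for $b<1$, so the matrix series converge and solve (3). Since $c_{N,k}\le1$, the same majorization gives (c).

For (a), the linear term of each $W_j$ is $B/(2N)$, and its quadratic term is
$$
(2N)^{-2}\int_0^t\big[(N-j)BS+(N+j-1)SB\big].
$$
Adding the transpose gives $(2N-1)B^2/(2N)^2$, because $\frac d{dt}B^2=BS+SB$. The quadratic part of $\Sigma=W_N\cdots W_1W_1^\top\cdots W_N^\top$ consists of $N$ such contributions and $\binom{2N}{2}$ products of linear terms. Their sum is $(1-\frac1{2N})B^2$. ∎

## 5 The law learned by a GiGAN

A heuristic calculation shows the mechanism. Take the chain $X_1\to X_2\to X_3$ and $N=1$, so that $\dot\Sigma=\frac12(S\Sigma+\Sigma S)$ with $S_{13}=0$. Near the identity,
$$
\dot\Sigma_{12}\approx S_{12},\qquad\dot\Sigma_{23}\approx S_{23},\qquad
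\dot\Sigma_{13}\approx\tfrac12(S_{12}\Sigma_{23}+\Sigma_{12}S_{23}).
$$
Hence $\Sigma_{13}\approx\frac12\Sigma_{12}\Sigma_{23}$, whereas the Markov property requires twice this value. We first prove this on arbitrary DAGs and then turn to strong dependence.

### 5.1 Weak dependence on an arbitrary DAG

Call $G$ *balanced* if $m_{uv}$ takes the same value on all edges of the moral graph. Polytrees are balanced, as is the Hasse network of Birmpa and Hall. In both cases the common value is one.

**Theorem 5.1.** *Let $G$ be any DAG and $L\in(0,\infty]$. There are $\epsilon_0,c>0$, depending only on $\Delta$ and $L$, such that the following holds for every depth $N$. If $\epsilon=\|I-C^{-1}\|\le\epsilon_0$, then (3) converges to a law $P^*=\mathcal N(0,\Sigma^*)$, and:*

*(a) $\|\Pi(C-\Sigma(t))\|\le2\epsilon e^{-t/2}$. In particular, the surrogate vanishes at $P^*$.*

*(b) Let $u,v$ be at distance $k\ge2$. If $k=2$, or if $G$ is balanced, then*
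$$
|\Sigma^*_{uv}-c_{N,k}C_{uv}|\le(c\epsilon)^{k+1}.
$$

*(c) The global divergence satisfies*
$$
\mathfrak D^L(Q\|P^*)\ge c^{-1}\sum_{\operatorname{dist}(u,v)=2}(C_{uv}-\Sigma^*_{uv})^2 .
$$

*Proof.* All constants depend only on $\Delta$ and $L$. Put $J=I-C^{-1}\in\mathcal S$ and $Y=\Pi(C-\Sigma)$. Since $C=\sum_{j\ge0}J^j$, we have $\|Y(0)\|\le2\epsilon$ and $\|Y(0)-J\|\le2\epsilon^2$. Define $M$ on $\mathcal S$ by $(MY)_{uv}=m_{uv}Y_{uv}$. Then $\|e^{-tM}Y\|\le e^{-t}\|Y\|$.

(a) Let $b=\int_0^t\|S\|$. While $b\le1/4$, Lemma 4.1 gives
$$
\|\Sigma-I\|\le2b,\qquad\|\dot\Sigma-S\|\le cb\|S\|.
$$
Each family has at most $\Delta+1$ elements, and each vertex lies in at most $\Delta+1$ families. Summing Lemma 3.1(b) over the families therefore gives
$$
\|S-MY\|+\|\dot Y+MY\|\le c(b+\epsilon)\|Y\|.\tag{6}
$$
Choose $b_0\le1/4$ with $2cb_0\le1/2$. While $b,\epsilon\le b_0$, Duhamel's formula and Gronwall's inequality give $\|Y(t)\|\le2\epsilon e^{-t/2}$. By (6), this implies $b\le c\epsilon$, which is less than $b_0$ when $\epsilon_0$ is small. The bounds thus hold for all time. Since $\|S\|$ is integrable, the layers converge.

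(b) Put $\bar S(t)=Me^{-tM}J$. A second use of (6) and Duhamel's formula gives
$$
\int_0^\infty\|S-\bar S\|\,dt\le c\epsilon^2,\qquad\int_0^\infty\bar S\,dt=J.
$$
A product of fewer than $k$ matrices from $\mathcal S$ has zero $(u,v)$ entry. Lemma 4.1(c), with $t\to\infty$, therefore gives
$$
|\Sigma^*_{uv}-T_k[\bar S]_{uv}|\le(c\epsilon)^{k+1}.
$$
For the same reason, $|C_{uv}-(J^k)_{uv}|\le2\epsilon^{k+1}$. It remains to show that $T_k[\bar S]_{uv}=c_{N,k}(J^k)_{uv}$.

For $k=2$ this is Lemma 4.1(a). For general $k$, only shortest paths contribute to the $(u,v)$ entry of (5), so that entry does not involve the diagonal of $\bar S$. If $G$ is balanced with common value $m$, we may thus replace $\bar S$ by $me^{-mt}J$ and apply Lemma 4.1(b).

(c) Let $\delta_{uv}=C_{uv}-\Sigma^*_{uv}$ and $D=\sum\delta_{uv}^2$, where sums run over unordered pairs at distance two. Consider the discriminator
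$$
\gamma(x)=s\sum\delta_{uv}\sin x_u\sin x_v .
$$
For small $\epsilon_0$ we have $|\partial_u\gamma|\le s$, so $\gamma$ is admissible when $0<s\le L$. Also $|\nabla\gamma|^2\le2s^2\Delta^2D$. We have
$$
E_Q[\sin X_u\sin X_v]=e^{-(C_{uu}+C_{vv})/2}\sinh C_{uv},
$$
and likewise under $P^*$. The two laws have the same variances, which are at most $2$. Hence $E_Q\gamma-E_{P^*}\gamma\ge e^{-2}sD$. Gaussian concentration gives
$$
\log E_{P^*}e^\gamma-E_{P^*}\gamma\le\tfrac12\|\Sigma^*\|\sup|\nabla\gamma|^2\le2s^2\Delta^2D .
$$
Taking $s$ small in (2) proves (c). ∎

**Remark 5.2 (Size of the error).** Consider a chain of length $n\ge3$ with $C_{uv}=\rho^{|u-v|}$ and $N|\rho|$ small. Training drives the surrogate to zero, while the global divergence at the limit is at least a constant times $n\rho^4/N^2$. On the Hasse network with small equal coefficients and unit noise variances, the depth-one generator learns asymptotically one sixth of the covariance between the source and the sink.

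### 5.2 Dependence of arbitrary strength

Call the families *decomposable* if the moral graph is chordal and each of its cliques lies in a family. This covers polytrees and Markov chains of any order.

**Theorem 5.3.** *Suppose that the families of $G$ are decomposable, and fix $N$. For every target there is $L_0<\infty$ such that, for all $L\in[L_0,\infty]$, the flow (3) converges exponentially fast to a covariance $\Sigma^*$ with $\Pi\Sigma^*=\Pi C$. Moreover:*

*(a) If every connected component of $G$ is a single family, then $\Sigma^*=C$.*

*(b) Otherwise, for all parameters $(\phi,\sigma)$ outside a closed set of Lebesgue measure zero, $L_0$ can be chosen so that $\Sigma^*\ne C$ for every $L\in[L_0,\infty]$.*

*Proof.* We prove convergence, show that the limit is analytic in the target when $L=\infty$, and then apply Theorem 5.1. Write $\theta=(W_1,\dots,W_N)$ and write (3) as $\dot\theta=U(\theta)S$, where $U(\theta)$ is linear on $\mathcal S$. The chain rule gives $\Pi\dot\Sigma=4N\,U^\top US$.

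*Step 1: a compact set on which $U$ is injective.* Equation (3) gives $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$. The flow therefore preserves the relations $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ (Arora et al., 2018). They imply that all layers have the same singular values and that $\Sigma=(W_NW_N^\top)^N$.

Let $\mathcal K$ be the set of $\theta$ satisfying these relations and $\mathcal L_\infty(\Sigma)\le\mathcal L_\infty(I)+1$. The last condition confines each family block to a compact set of positive definite matrices. It also bounds $\operatorname{tr}\Sigma$, so $\mathcal K$ is compact.

Suppose that $U(\theta)S=0$ for some $\theta\in\mathcal K$ and some nonzero $S\in\mathcal S$. Multiplying the $N$th component on the right by $W_N^\top$ gives $S\Sigma=0$. The indices of the nonzero rows of $S$ induce a chordal graph, which has a vertex $u$ whose neighbors form a clique. Row $u$ of $S$ is therefore supported in one family $F$. Then $S_{u,F}\Sigma_F=0$, so this row vanishes, a contradiction. By compactness, $|U(\theta)S|\asymp|S|$ uniformly on $\mathcal K$.

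*Step 2: convergence.* Let $Y=\Pi(C-\Sigma)$, and define on $\mathcal S$
$$
H(\theta)Y=\sum_i\Sigma_{F_i}^{-1}Y_{F_i}\Sigma_{F_i}^{-1},
$$
with each block extended by zeros. On $\mathcal K$, the operator $H$ is uniformly positive definite and $\mathcal L_\infty\asymp|Y|^2$. Lemma 3.1(b) gives $|S-HY|\le cL^{-2}|Y|$ there. For all sufficiently large $L$, it follows that
$$
\frac d{dt}\mathcal L_\infty=-2N\langle UHY,US\rangle\le-c'\mathcal L_\infty ,
$$
with $c'>0$ independent of $L$. The trajectory stays in $\mathcal K$, and both $Y$ and $\dot\theta$ decay exponentially, uniformly in $L$.

On $\mathcal K$ the vector field differs by $O(L^{-2})$ from the smooth field for $L=\infty$. Gronwall's inequality on bounded intervals and the uniform decay then show that $\Sigma^*$ converges, as $L\to\infty$, to its value at $L=\infty$. It therefore suffices to prove (b) for $L=\infty$.

*Step 3: analyticity.* For $L=\infty$, the pair $(\theta,Y)$ solves
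$$
\dot\theta=UHY,\qquad\dot Y=-4N\,U^\top UHY.\tag{7}
$$
The coefficients are rational in $\theta$, and the target enters only through $Y(0)=\Pi(C-I)$.

Fix a target, with limit $\theta^*\in\mathcal K$. At $\theta^*$, the operator $U^\top UH$ is a product of two positive definite operators, so its eigenvalues are positive. Extend (7) holomorphically near $(\theta^*,0)$. By Duhamel's formula, $|Y(t)|\le c|Y(0)|e^{-t/c}$ as long as $\theta$ stays in a small complex ball around $\theta^*$. During that time $\theta$ moves by at most a constant times $|Y(0)|$. Hence all solutions starting in a smaller complex neighborhood of $(\theta^*,0)$ exist forever and converge uniformly. Their limit is thus holomorphic in the initial state.

For targets near the given one, the state at a large fixed time lies in this neighborhood and depends analytically on the target. Consequently, $\Sigma^*-C$ is real-analytic on the connected parameter space. Its zero set is either the whole space or a closed null set.

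*Step 4: the two cases.* In case (a), $\Sigma$ remains block diagonal over the components, and every block is fitted.

In case (b), take a component that is not a family, and let $z$ be its last vertex in a topological order. Since $z$ has no children and the component is connected, some $w\in\mathrm{Pa}(z)$ is joined by an edge of $G$ to some $u\notin F_z$. Then $\operatorname{dist}(u,z)=2$. Give this edge and the edge $w\to z$ the coefficient $\tau$, set all other coefficients to zero, and take all $\sigma_i=1$. Then $C_{uz}=\tau^2$, and Theorem 5.1 gives
$$
\Sigma^*_{uz}-C_{uz}=-\frac{\tau^2}{2N}+O(\tau^3).
$$
So $\Sigma^*-C$ is not identically zero. ∎

### 5.3 Recovery under the natural gradient

The same discriminators recover the target if the generator follows the Fisher–Rao gradient. The proof is the usual mirror descent argument, which Lemma 3.1(c) makes available for interpolative divergences.

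**Proposition 5.4.** *For every DAG, every linear-Gaussian target and every $L\in(0,\infty]$, the flow $\dot\Sigma=\Sigma S\Sigma$ with $\Sigma(0)=I$ converges to $C$.*

*Proof.* We have $\frac d{dt}\Sigma^{-1}=-S$, so $\Sigma^{-1}$ stays in $\mathcal S$. By Lemma 3.1(c),
$$
\frac d{dt}\mathrm{KL}(Q\|P)=-\sum_i\langle\nabla\ell_L(C_{F_i},\Sigma_{F_i}),\Sigma_{F_i}-C_{F_i}\rangle\le0.
$$
The trajectory therefore stays in a compact set of positive definite matrices. Along a sequence of times at which this derivative tends to zero, it has a limit $\Sigma'$ with $\Pi\Sigma'=\Pi C$ and $(\Sigma')^{-1}\in\mathcal S$. The symmetrized KL divergence $\frac12\langle(\Sigma')^{-1}-C^{-1},C-\Sigma'\rangle$ then vanishes, so $\Sigma'=C$. Monotonicity of $\mathrm{KL}(Q\|P)$ gives convergence of the whole trajectory. ∎

## 6 Depth in action

We now solve the problem exactly for stationary time series, with no restriction on the dependence or the Lipschitz bound. This setting also tests whether enlarging the families by further ancestors, as Birmpa and Hall suggest, removes the error.

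### 6.1 Stationary autoregressions

Let $V=\mathbb Z$ and $F_i=\{i-a,\dots,i\}$ with $a\ge1$. Let $Q$ be a stationary Gaussian autoregression with spectral density
$$
\varphi(\omega)=\sigma^2|A(e^{\mathrm i\omega})|^{-2}
$$
with respect to $d\mu=d\omega/2\pi$ on $[-\pi,\pi]$. Here $A$ is a real polynomial with $A(0)=1$, $1\le\deg A\le a$, and no zeros in the closed unit disc.

The layers are now bounded operators on $\ell^2(\mathbb Z)$. Each entry of $S$ is a finite sum of local gradients, so (3) is still defined. By Lemma 3.1(a), its right side is locally Lipschitz in operator norm wherever the family blocks are uniformly positive definite. Its solution is therefore unique.

Let $\mathcal B$ be the open convex set of real cosine polynomials $B$ of degree at most $a$ that satisfy $(1-1/N)B<1$ everywhere.

**Theorem 6.1.** *For every $N$ and every $L\in(0,\infty]$, the flow (3) exists for all time and generates a stationary process. Its spectral density converges uniformly to*
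$$
\varphi^*=h_N(B^*),
$$
*where $B^*$ is the unique element of $\mathcal B$ for which the covariances at lags $0,\dots,a$ agree with those of $Q$. The limit does not depend on $L$. It equals $Q$ if and only if $N\ge2$ and $A$ is the $N$th power of a polynomial.*

*Proof.* If $\Sigma$ has spectral density $h_N(B)$, then $S$ is a symmetric banded Toeplitz operator. Its symbol $S_B$ is a cosine polynomial of degree at most $a$. Let $B_t$ be the maximal solution in $\mathcal B$ of
$$
\dot B=S_B,\qquad B_0=0 .
$$
Applying (4) at each frequency shows that the layers with symbol $h_N(B_t)^{1/(2N)}$ solve (3).

Fix a family $F$ and abbreviate $\ell=\ell_L(C_F,\Sigma_F)$. For an even symbol $\psi$ with Toeplitz block $\psi_F$, summing along diagonals gives
$$
\int S_B\,\psi\,d\mu=-2\langle\nabla\ell,\psi_F\rangle.\tag{8}
$$
Define
$$
\Psi(B)=\int\big(Nh_N(B)^{1/N}-B\varphi\big)\,d\mu .
$$
The derivative of $Nh_N^{1/N}$ is $h_N$. Hence $\Psi$ is strictly convex, and $B$ is a critical point exactly when the lags $0,\dots,a$ match. By (8) and Lemma 3.1(c),
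$$
\frac{d\ell}{dt}=-\frac12\int S_B^2\,h_N'(B)\,d\mu\le0,\qquad
\frac{d\Psi}{dt}=-2\langle\nabla\ell,\Sigma_F-C_F\rangle\le0.\tag{9}
$$

Since $\varphi$ is bounded above and away from zero, $\Psi(B)\ge c\int|B|\,d\mu-c'$ on $\mathcal B$, with $c>0$. So $B_t$ is bounded. By the first inequality in (9) and Lemma 3.1(d), the variance $\int h_N(B_t)\,d\mu$ is bounded as well.

For $N\ge2$, suppose that $B_t$ accumulates at a point $\bar B\in\partial\mathcal B$. The nonnegative trigonometric polynomial $1-(1-1/N)\bar B$ then vanishes to at least second order somewhere. Thus $h_N(\bar B)$ is not integrable, and Fatou's lemma contradicts the variance bound. For $N=1$, the boundary is empty. In both cases the trajectory stays in a compact subset of $\mathcal B$ and exists for all time.

Along some sequence of times tending to infinity, $d\Psi/dt\to0$ and $B_t$ converges to a point $B^*\in\mathcal B$. By Lemma 3.1(c), the lags match at $B^*$, so $B^*$ is the unique minimizer of $\Psi$. Since $\Psi(B_t)$ decreases, $B_t\to B^*$.

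It remains to decide when $\varphi^*=\varphi$. For $N=1$, equality would extend to the identity $e^{B^*(z)}A(z)A(1/z)=\sigma^2$ on $\mathbb C\setminus\{0\}$. This fails at a root of $A$. For $N\ge2$, put $T=1-(1-1/N)B^*$. Equality then means
$$
T(z)^N=\big(\sigma^{-2}A(z)A(1/z)\big)^{N-1}.
$$
A root of $A$ of multiplicity $m$ is a root of the right side of multiplicity $m(N-1)$. Hence $N$ divides $m$, and $A$ is an $N$th power. Conversely, if $A=D^N$, a positive multiple of $|D(e^{\mathrm i\omega})|^{2(N-1)}$ solves this identity. Uniqueness of $B^*$ then gives $\varphi^*=\varphi$. ∎

In particular, a stationary first-order chain with nonzero correlation is never recovered, at any depth and for any finite width of the discriminators.

### 6.2 The learned correlation length

Take $a=1$ and $C_{uv}=\rho^{|u-v|}$, where $\rho=e^{-1/\xi}$. Let $r(k)$ be the learned correlation at lag $k$, and put $g(u)=h_N(-u^2)$.

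**Corollary 6.2.** *Fix $N$. As $\xi\to\infty$, there is a length*
$$
\hat\xi\asymp
\begin{cases}
\xi^{1/2},&N=1,2,\\
(\xi\log\xi)^{1/2},&N=3,\\
\xi^{(N-1)/(N+1)},&N\ge4,
\end{cases}
$$
*such that, for every $x\ge0$,*
$$
r(\lfloor x\hat\xi\rfloor)\longrightarrow\frac{\int_{\mathbb R}\cos(xu)\,g(u)\,du}{\int_{\mathbb R}g(u)\,du}.
$$

*Proof.* Write $B^*=b_0+b_1\cos\omega$. Since $h_N$ is increasing and $\rho>0$, we have $b_1>0$. With $s=2\sin(\omega/2)$, it follows that $\varphi^*$ is proportional to $g(\hat\xi s)$ for some $\hat\xi>0$. Matching lags zero and one gives
$$
2(1-\rho)=\frac{\int s^2g(\hat\xi s)\,d\mu}{\int g(\hat\xi s)\,d\mu}.\tag{10}
$$
The right side is positive and continuous in $\hat\xi\in[0,\infty)$, so $\hat\xi\to\infty$. Since $|s|\asymp|\omega|$, equation (10) yields
$$
\xi^{-1}\asymp\hat\xi^{-2}\int_0^{\hat\xi}u^2g(u)\,du .
$$
For $N\ge2$, we have $g(u)\asymp u^{-2N/(N-1)}$ at infinity. The integral is thus of order $1$ for $N\le2$, of order $\log\hat\xi$ for $N=3$, and of order $\hat\xi^{(N-3)/(N-1)}$ for $N\ge4$. This gives the three regimes. The limit of $r$ follows from the substitution $u=\hat\xi\omega$ and dominated convergence. ∎

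For $N=1$, equation (10) gives $\hat\xi^2\sim\xi/4$, and the limiting profile is $e^{-x^2/4}$. On the scale $\sqrt\xi$, the generator therefore learns $\rho^{k^2}$ in place of $\rho^k$.

The error is already substantial at moderate dependence. For $N=1$, the exact correlations are ratios of modified Bessel functions, $r(k)=I_k(b_1)/I_0(b_1)$. For $N=2$, they are
$$
r(k)=\Big(1+k\sqrt{1-\rho^2}\Big)\Big(\frac{\rho}{1+\sqrt{1-\rho^2}}\Big)^k.
$$
At $\rho=0.6$ these formulas give the following values.

| | lag 1 | lag 2 | lag 3 |
|---|---|---|---|
| Target | 0.600 | 0.360 | 0.216 |
| Depth 2 | 0.600 | 0.289 | 0.126 |
| Depth 1 | 0.600 | 0.208 | 0.050 |

## 7 Discussion

When the generator does not factorize, the local objective fixes the family marginals and the training dynamics fixes the remaining dependence. For linear generators under gradient flow, that dependence is systematically wrong. No family-level diagnostic can detect the error, because every family is fitted exactly. For a stationary first-order chain, tuning the Lipschitz constant leaves the limit unchanged, and wider families do not make it exact. Depth reduces the error, with a change of regime at $N=3$, and the natural gradient removes it on every finite DAG.

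Our results concern centered Gaussian laws, identity initialization, optimal discriminators and population gradient flow. They do not cover minibatch Adam, which Birmpa and Hall use, or nonlinear generators. Two questions remain open within our setting. The first is whether Theorem 5.3 holds for all DAGs and all $L$. The second is whether, under strong dependence, the limits for long finite chains approach the stationary limit of Theorem 6.1.

## A Supporting material

*Proof of Lemma 3.1.* For $L=\infty$, all assertions follow from the Gaussian formula for KL, which gives
$$
-2\nabla\ell_\infty=\Sigma^{-1}(C-\Sigma)\Sigma^{-1}.
$$
Let $L<\infty$. Put $Q=\mathcal N(0,C)$, $P=\mathcal N(0,\Sigma)$ and $K=\Sigma^{-1}$, and define the gap
$$
\mathcal E(K)=\ell_\infty-\ell_L\ge0.
$$

(a) By the second formula in (2),
$$
\mathcal E(K)=\sup_R\{\mathrm{KL}(Q\|P)-\mathrm{KL}(R\|P)-L\mathcal W(Q,R)\},
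$$
where $R$ ranges over laws with finite second moment and finite differential entropy. Each expression in braces is affine in $K$. Hence $\mathcal E$ is convex, and $\ell_L$ is locally semiconcave in $K$.

For $\gamma\in\mathrm{Lip}_b^L$, we have $|\gamma(x)-\gamma(0)|\le L\|x\|_1$. The law proportional to $e^\gamma P$ thus has fourth moments bounded uniformly in $\gamma$ and locally uniformly in $K$. These moments bound the Hessian of $K\mapsto\log E_Pe^\gamma$. By the first formula in (2), $\ell_L$ is therefore also locally semiconvex. A function that is locally semiconvex and semiconcave has a locally Lipschitz gradient (Cannarsa and Sinestrari, 2004, Corollary 3.3.8).

(b) Let $\delta=|K-C^{-1}|$. If $\delta=0$, then $K$ minimizes $\mathcal E$ and $\nabla\mathcal E(K)=0$. Suppose that $\delta>0$, and put
$$
\lambda(x)=\log\frac{dQ}{dP}(x)=\lambda(0)+\tfrac12x^\top(K-C^{-1})x .
$$
Let $\gamma$ be the composition of $\lambda$ with the projection onto the centered Euclidean ball of radius $L/\delta$. Then $\gamma\in\mathrm{Lip}_b^L$, and
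$$
|\lambda(x)-\gamma(x)|\le\tfrac12\delta|x|^2\,\mathbf 1_{\{|x|>L/\delta\}}\le\tfrac12\delta^3L^{-2}|x|^4 .
$$
Since $\gamma(x)$ lies between $\lambda(0)$ and $\lambda(x)$, we have $e^\gamma\le e^\lambda+e^{\lambda(0)}|\lambda-\gamma|$. Using $E_Pe^\lambda=1$ and testing (2) with $\gamma$, we obtain
$$
0\le\mathcal E(K)\le E_Q|\lambda-\gamma|+e^{\lambda(0)}E_P|\lambda-\gamma|\le cL^{-2}\delta^3,
$$
uniformly on compact sets.

Choose $\eta\in(0,1]$, depending only on the given compact set, so that the ball of radius $\eta\delta$ around $K$ lies in a fixed larger compact set of positive definite matrices. By convexity,
$$
\eta\delta\,|\nabla\mathcal E(K)|\le\sup_{|K'-K|\le\eta\delta}\mathcal E(K')\le cL^{-2}(2\delta)^3 .
$$
Changing variables from $K$ to $\Sigma$ gives (b).

(c) Let $R$ attain the minimum in (2). For $s\in[0,1]$, consider the Markov kernel $x\mapsto\sqrt{1-s}\,x+\sqrt s\,Z$ with $Z\sim Q$. It fixes $Q$ and sends $P$ to $\mathcal N(0,\Sigma+s(C-\Sigma))$. It does not increase KL, and it contracts $\mathcal W$ by the factor $\sqrt{1-s}$. Applying it to $R$ gives
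$$
\ell_L\big(C,\Sigma+s(C-\Sigma)\big)\le\ell_L(C,\Sigma)-\big(1-\sqrt{1-s}\big)L\mathcal W(Q,R).
$$
Hence $\langle\nabla\ell_L,\Sigma-C\rangle\ge\frac L2\mathcal W(Q,R)$, which is positive if $R\ne Q$. If $R=Q$, then $\mathcal E(K)=0$, so $\nabla\mathcal E(K)=0$ and the claim follows from the case $L=\infty$.

(d) Test (2) with $\gamma(x)=-L\min(|x_u|,r)$ and let $r\to\infty$. Since $E_Pe^{-L|X_u|}\le L^{-1}\sqrt{2/(\pi\Sigma_{uu})}$, we obtain
$$
\ell_L(C,\Sigma)\ge-L\sqrt{C_{uu}}+\log\Big(L\sqrt{\pi\Sigma_{uu}/2}\Big)
$$
for every coordinate $u$. This proves (d). ∎
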